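\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\wt}{\widetilde}

\title{The Price of Unknown Sparsity in Bayes Optimal Testing for Repeated Counts with Monotone Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimality results for identifying hotspots from sparse counts assume a Poisson likelihood and a parametric two-group prior. We ask how closely the Bayes Oracle can be approached when neither the null nor the non-null distribution is known. Each of $n$ units is non-null with probability $p\le1/3$ and is observed over a fixed number $K$ of periods. We assume that the counts of a unit are independent and identically distributed given its group, and that the two groups have a monotone likelihood ratio. No other condition is placed on the two distributions. For $np\ge1$ and every $K$, we determine the minimax excess risk under additive $0$--$1$ loss up to a factor $\log^3(e+np)$. If $p$ is known, its order is $np$ for one period and $(np)^{1/2}$ for two or more. If $p$ is unknown, its order is $np$ for one or two periods and $(np)^{2/3}$ for three or more. Ignorance of the sparsity therefore costs an extra period and a polynomial factor. With three periods, a single rule without tuning parameters has a risk ratio to the Oracle that tends to one whenever $np\to\infty$, however slowly, and the Oracle risk is of order $np$. The upper bounds extend to real-valued observations, and the lower bounds already hold for zero-inflated Poisson counts. We do not address computational efficiency.

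\medskip
\noindent\textbf{\textit{Keywords---}} Sparse count data, Asymptotic optimality, Bayes Oracle, Unknown null distribution, Repeated measurements, Minimax excess risk
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an event is counted in a large number $n$ of regions, and that a small proportion $p$ of them are hotspots. A natural benchmark for a rule that tries to identify these regions is the Bayes Oracle, which knows $p$ and the distributions of both groups. Following \cite{bogdan}, a rule is called asymptotically Bayes optimal under sparsity if the ratio of its expected number of misclassifications to that of the Oracle tends to one.

For normal and related continuous observations this notion is well understood. It has been studied for false discovery rate thresholding \cite{bogdan,neuvial,ghosh26} and for one-group shrinkage priors \cite{dattaghosh,ghosh16}, and it has sharp minimax counterparts \cite{abraham,banerjee}. In these works the null distribution is known. A recurring conclusion is that not knowing $p$ costs nothing to first order.

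For counts, one-group priors were developed in \cite{dattadunson,hamura}. Their decision theoretic study was begun by Paul and Chakrabarti \cite{paul}, who take Poisson counts with means
\begin{equation}\label{eq:gamma}
\theta_i\sim(1-p)\,Ga(\alpha,\beta)+p\,Ga(\alpha,\beta+\delta).
\end{equation}
Here the shape $\alpha$ and the increment $\delta$ are fixed, $p\to0$, and the null scale is $\beta\propto p^{C_1}$ with $C_1>1$. They show that certain global-local rules come within a constant factor of the Oracle. They also note that the Poisson assumption is often doubtful, and they ask for optimality results over general classes of distributions, such as the families of Morris \cite{morris}.

This question matters because the Oracle depends on the null distribution at probabilities of order $p$, where a parametric model is hardest to check. For instance, the rules of \cite{paul} eventually reject any given count above a constant that does not depend on $p$. If overdispersion gives such a count a null probability much larger than $p$, their risk is much larger than that of rejecting nothing. Existing approaches to an unknown null keep some structure, such as normality with unknown location and scale \cite{roquain} or symmetry \cite{arias}. Neither is available for counts near zero.

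Counts often carry another kind of information. The terrorism data in \cite{paul} are totals over five decades, and totals of this kind can be split into periods. A hotspot tends to be high in several periods, whereas an unusual count in an ordinary region tends to be isolated.

It is known that three conditionally independent measurements identify a nonparametric two-component mixture under mild conditions, and that two in general do not \cite{hall}. Estimators are studied in \cite{hettmansperger,hall,bonhomme,ritchie}, and the excess risk of plug-in classification in the related hidden Markov model is studied in \cite{gassiat}. That theory concerns fixed mixing weights. Under sparsity, the Oracle errs on a unit with probability at most $p$, so even an estimation error of order $n^{-1/2}$ is too large once $p\ll n^{-1/2}$. The closest testing result we know is due to Zhao and Nguyen \cite{zhao}. They use several sequences of statistics to control the false discovery rate asymptotically with unknown nulls, but they do not seek to match an oracle.

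We now describe our results. We assume that the $K$ counts of a unit are independent and identically distributed given its group, that the likelihood ratio of the two groups is monotone, and that $1/n\le p\le1/3$. Table~\ref{tab:rates} gives the minimax excess risk over all such pairs of distributions.

\begin{table}[h]
\centering
\caption{Minimax excess over the Oracle risk, up to constants depending on $K$ and a factor $\log^3(e+np)$.}\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\hline
 & $K=1$ & $K=2$ & $K\ge3$\\
\hline
$p$ known & $np$ & $(np)^{1/2}$ & $(np)^{1/2}$\\
$p$ unknown & $np$ & $np$ & $(np)^{2/3}$\\
\hline
\end{tabular}
\end{table}

Rejecting nothing has risk $np$. Hence an excess risk that is uniformly negligible on this scale is attainable exactly when $K\ge2$ if $p$ is known, and exactly when $K\ge3$ if it is not. The bounds are non-asymptotic and involve $n$ only through $np$. They need no smoothness, tail or separation condition. To our knowledge, no such oracle inequality was available with both distributions unknown and nonparametric.

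The proofs rest on two facts. The first is that the mixture is stably determined, in terms of \emph{relative} errors, near the points that the Oracle rejects. This holds even when the mixture as a whole cannot be estimated. The second is that a pilot sample can choose and weight the required comparisons so that no factor $\log n$ appears.

Two devices are borrowed. Reducing repeated measurements to binomial mixtures by thresholding comes from \cite{hettmansperger}, and the algebra behind it is the method of moments of \cite{blischke}. Choosing a decision by its worst performance over models, each penalized for its lack of fit, is the pessimism principle of offline reinforcement learning; see \cite{xie}.

Section~\ref{sec:model} describes the model and the Oracle, and Section~\ref{sec:rules} defines the rules. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in Section~\ref{sec:proofs}.

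\subsection{Notation}

We write $\N=\{0,1,2,\dots\}$. Inequalities between vectors are coordinatewise, and $y_{(1)}\ge\dots\ge y_{(K)}$ are the ordered coordinates of $y$. A set $A$ is \emph{increasing} if $y\in A$ and $y'\ge y$ imply $y'\in A$. The $K$-fold product of a measure $P$ is $P^K$. Empty products equal one. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $K$. They may change from line to line.

\section{The two-group model and the Bayes Oracle}\label{sec:model}

The pairs $(\nu_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed. We observe $Y_i=(Y_{i1},\dots,Y_{iK})\in\N^K$ and test $H_{0i}:\nu_i=0$ against $H_{1i}:\nu_i=1$.

\medskip
\noindent\textbf{Assumption 1.}

\noindent\textbf{(A1)} $\Prob(\nu_i=1)=p\le1/3$. Given $\nu_i=\nu$, the variables $Y_{i1},\dots,Y_{iK}$ are independent with common law $P_\nu$.

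\noindent\textbf{(A2)} The density $\ell=dP_1/d(P_0+P_1)$ has a nondecreasing version with values in $[0,1]$.
\medskip

Condition (A2) is the monotone likelihood ratio property, written so as to allow different supports. It holds when $P_0$ and $P_1$ are mixtures of one natural exponential family over two priors that are ordered in likelihood ratio \cite{karlin}. The family and the priors need not be known. Let $\cP$ be the set of all $Q=(p,P_0,P_1)$ satisfying Assumption 1.

The test that rejects $H_{0i}$ when $Y_i\in A$ errs with probability $p-\Gamma_Q(A)$, where
\[
\Gamma_Q(A)=pP_1^K(A)-(1-p)P_0^K(A)
\]
is the \emph{gain} of $A$. The gain is maximized by the symmetric increasing set
\begin{equation}\label{eq:oracle}
A_Q=\Big\{y:\ p\prod_{j=1}^K\ell(y_j)>(1-p)\prod_{j=1}^K(1-\ell(y_j))\Big\}.
\end{equation}
The Bayes Oracle rejects on $A_Q$ and has risk $R^{\rm BO}_Q=n\{p-\Gamma_Q(A_Q)\}\le np$.

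For any multiple testing rule $\varphi$, possibly randomized, let $R_Q(\varphi)$ be its expected number of errors, and let $\cE_Q(\varphi)=R_Q(\varphi)-R_Q^{\rm BO}$. The rows of Table~\ref{tab:rates} refer to
\[
\mathcal M^{\rm kn}_K(n,p)=\inf_\varphi\ \sup_{Q=(p,P_0,P_1)\in\cP}\cE_Q(\varphi),
\qquad
\mathcal M^{\rm un}_K(n,p)=\inf_\varphi\ \sup_{Q=(p',P_0,P_1)\in\cP,\ p'\le p}\cE_Q(\varphi).
\]

We shall work with the tail functions
\[
F(x)=P_0[x,\infty),\qquad G(x)=P_1[x,\infty),\qquad M(x)=(1-p)F(x)+pG(x),
\]
and with the orthant probabilities
\[
Q(w)=\Prob(Y_i\ge w)=p\prod_jG(w_j)+(1-p)\prod_jF(w_j),\qquad w\in\N^K.
\]
A tilde marks the same quantities for a second model $\wt Q\in\cP$.

\section{Multiple testing rules with unknown distributions}\label{sec:rules}

Let $K\ge2$, $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. To test $H_{0i}$, take two fixed disjoint groups of $m$ units other than $i$. Call their observations the pilot sample $X_1,\dots,X_m$ and the counting sample $X'_1,\dots,X'_m$. Put
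\[
H(w)=\#\{l:X'_l\ge w\},\qquad \psi(h)=\int_0^{\sqrt h}\frac{dv}{\log(e+v)}.
\]
The function $\psi$ is a slightly damped square root transformation.

Each pilot unit proposes some orthants on which a model is checked. Set $X_0=(0,\dots,0)$. For $0\le l\le m$, let $\mathcal W_l$ be the set of $w\in\N^K$ with at most one coordinate outside $\{0,X_{l1},\dots,X_{lK}\}$. Define
\[
\Delta_l(\wt Q)=\sup_{w\in\mathcal W_l}\big|\psi(H(w))-\psi(m\wt Q(w))\big|.
\]

A proposal gets a large weight if its unit remains extreme after its largest count is discarded. For $y\in\N^K$, let
\[
y^-=(y_{(2)},\dots,y_{(K)},y_{(K)}).
\]
Put $N_0=0$. For $l\ge1$, let $N_l$ be the number of other pilot units $k$ with $X_k\ge X_l^-$. The penalty of a model is
\begin{equation}\label{eq:pen}
\pen(\wt Q)=\sum_{l=0}^m\frac{\exp\{\Delta_l(\wt Q)\}}{(1+N_l)^2}\ \ge1.
\end{equation}

For a nonempty class $\mathcal C\subset\cP$, define
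\begin{equation}\label{eq:V}
V(A)=\inf_{\wt Q\in\mathcal C}\big\{m\Gamma_{\wt Q}(A)+\pen(\wt Q)\big\}.
\end{equation}
For given data, $V$ is bounded. Choose an increasing set $\widehat A$ for which $V(\widehat A)$ is within $1$ of the supremum over increasing sets. The rule is
\begin{equation}\label{eq:rule}
\text{reject }H_{0i}\text{ if }Y_i\in\widehat A.
\end{equation}
The sample space is countable, so no question of measurability arises.

We write $\varphi^{\rm un}$ for this rule when $\mathcal C=\cP$. We write $\varphi^{\rm kn}$ for it when $\mathcal C$ consists of the models in $\cP$ with the true value of $p$.

\section{Theoretical Results}\label{sec:results}

Subsection~\ref{sec:main} contains the main results. They depend on a concentration inequality, given in Subsection~\ref{sec:conc}, and on two deterministic bounds, given in Subsection~\ref{sec:stab}.

\subsection{Results on Bayes risk under sparsity}\label{sec:main}

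\begin{thm}\label{thm:upper}
Let $n\ge3$ and $Q=(p,P_0,P_1)\in\cP$.
\begin{enumerate}
\item[(a)] If $K\ge3$, then $\cE_Q(\varphi^{\rm un})\le C(1+np)^{2/3}\log^3(e+np)$.
\item[(b)] If $K\ge2$, then $\cE_Q(\varphi^{\rm kn})\le C(1+np)^{1/2}\log^3(e+np)$.
\end{enumerate}
\end{thm}

The next theorem shows that neither the exponents nor the conditions on $K$ can be improved.

\begin{thm}\label{thm:lower}
Let $1/n\le p\le1/3$.
\begin{enumerate}
\item[(a)] $\mathcal M^{\rm un}_K(n,p)\ge c(np)^{2/3}$ for $K\ge3$, and $\mathcal M^{\rm un}_2(n,p)\ge c\,np$.
\item[(b)] $\mathcal M^{\rm kn}_K(n,p)\ge c(np)^{1/2}$ for $K\ge2$, and $\mathcal M^{\rm kn}_1(n,p)\ge c\,np$.
\end{enumerate}
These bounds remain true if $P_0$ and $P_1$ are known to be mixtures of a point mass at zero and $Poi(1)$. Part (a) remains true if, in addition, the proportion of non-nulls is known to lie in $[p/21,p]$.
\end{thm}

Since $\mathcal M_K^{\rm kn}\le\mathcal M_K^{\rm un}\le np$, these theorems give every entry of Table~\ref{tab:rates}. They have the following consequence for the risk ratio.

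\begin{cor}\label{cor:abos}
Consider sequences $Q\in\cP$ along which $np\to\infty$ and $R_Q^{\rm BO}/(np)$ is bounded away from zero. Along every such sequence,
\[
\frac{R_Q(\varphi^{\rm un})}{R_Q^{\rm BO}}\to1\quad\text{if }K\ge3,
\qquad
\frac{R_Q(\varphi^{\rm kn})}{R_Q^{\rm BO}}\to1\quad\text{if }K\ge2.
\]
No rule has this property if $K=1$, and no rule that is not given $p$ has it if $K=2$. These impossibility statements persist for sequences with $p\to0$.
\end{cor}

The condition on $R_Q^{\rm BO}$ holds whenever the power of the Oracle stays bounded away from one.

\begin{rem}\label{rem:gamma}
Let $Y_{ij}\sim Poi(\theta_{ij})$. Given $\nu_i$, let the $\theta_{ij}$ be independent $Ga(\alpha/K,\beta+\nu_i\delta)$ variables. The totals $\sum_jY_{ij}$ then follow model \eqref{eq:gamma} and are sufficient for the $\nu_i$. Hence \eqref{eq:oracle} is the Oracle of \cite{paul}. Its risk is $np(1+\delta)^{-\alpha}(1+o(1))$ in their regime. For $K\ge3$ and $np\to\infty$, the risk ratio of $\varphi^{\rm un}$ is therefore $1+O((np)^{-1/3}\log^3(np))$, with a constant that depends also on $\alpha$ and $\delta$. The rule needs the counts by period, which the rules of \cite{paul} do not. In return, it uses none of $p,\alpha,\beta,\delta$, and neither the Poisson nor the Gamma form.
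\end{rem}

\begin{rem}
Here is an informal account of the exponent $2/3$. Suppose that each of $s=np$ hotspots records an event in a given period with small probability $g$. The numbers of hotspots with one, two and three active periods are of orders $n_1=sg$, $n_2=sg^2$ and $n_3=sg^3$. To decide about units with one active period we need $n_1$, but these hotspots are mixed with null units.

If $s$ is known, we can use $n_1=\sqrt{sn_2}$, which fails only when $n_2\lesssim1$, that is, when $n_1\lesssim s^{1/2}$. If $s$ is unknown, we must use $n_1=n_2^2/n_3$, an extrapolation resembling Chao's estimator \cite{chao}. This needs three periods, and it fails when $n_3\lesssim1$, that is, when $n_1\lesssim s^{2/3}$.
\end{rem}

The upper bounds do not depend on discreteness.

\begin{thm}\label{thm:real}
Let $n\ge6$, and let the $Y_{ij}$ be real-valued and satisfy Assumption 1. After a data-driven discretization, the rules \eqref{eq:rule} satisfy both bounds of Theorem~\ref{thm:upper}.
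\end{thm}

In particular, the same rule serves for all six families of \cite{morris}, provided that the two priors are ordered in likelihood ratio and the parameter is drawn independently in each period.

\subsection{A concentration inequality}\label{sec:conc}

The penalty has $m+1$ terms, each involving infinitely many orthants. Nevertheless the true model pays only a constant on average.

\begin{thm}\label{thm:pen}
If $K\ge2$ and the data are generated from $Q\in\cP$, then $\E\,\pen(Q)\le C$.
\end{thm}

\subsection{Bounds on true and false rejections under a competing model}\label{sec:stab}

For $d\in\{2,3\}$ with $d\le K$, put
\begin{equation}\label{eq:h}
h_d(y)=p\,G(y_{(1)})^d\prod_{j=2}^{K-d+1}G(y_{(j)}).
\end{equation}
This function is symmetric and nonincreasing, and $h_3\le h_2$ when $K\ge3$. The next theorem says that orthants of probability at least $h_d(z)$ determine the model near a rejected point $z$. The difference between $d=2$ and $d=3$ produces the two rates.

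\begin{thm}\label{thm:local}
Let $Q,\wt Q\in\cP$. Suppose either that $d=3\le K$, or that $d=2\le K$ and $\wt p=p$. Let $z\in A_Q$ satisfy $z_1\ge\dots\ge z_K$ and $h_d(z)>0$. Assume that
\[
|\wt Q(w)-Q(w)|\le\varepsilon Q(w)
\]
whenever $Q(w)\ge h_d(z)$ and at most one coordinate of $w$ lies outside $\{0,z_1,\dots,z_{K-1}\}$. There is $\varepsilon_0(K)>0$ such that, if $\varepsilon\le\varepsilon_0$, then for all $z_K\le x\le z_1$,
\[
\wt p^{\,1/K}\wt G(x)=(1+O(\varepsilon))\,p^{1/K}G(x),\qquad
\wt F(x)=F(x)+O(\varepsilon M(x)),\qquad
\wt p=p+O(\varepsilon).
\]
\end{thm}

Local bounds of this form control the probabilities of true and false rejections.

\begin{thm}\label{thm:transfer}
Let $Q,\wt Q\in\cP$, $A=A_Q$ and $\eta\ge0$, and let $r:\N^K\to[0,1]$ be nondecreasing. Suppose that $\wt F\le4M+\eta$ on $\N$. Suppose also that, for all $y\in A$ and all $j$,
\begin{equation}\label{eq:local}
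\begin{gathered}
\wt p^{\,1/K}\wt G(y_j)\ge(1-C_0r(y))\,p^{1/K}G(y_j),\\
\wt F(y_j)\le F(y_j)+C_0r(y)M(y_j)+\eta,\qquad \wt p\ge p-C_0r(y).
\end{gathered}
\end{equation}
Put $I=p\int r\,dP_1^K$. Then, with $C$ depending only on $K$ and $C_0$,
\[
pP_1^K(A)-\wt p\wt P_1^K(A)\le CI,\qquad
(1-\wt p)\wt P_0^K(A)-(1-p)P_0^K(A)\le C(I+\eta).
\]
\end{thm}

\section{Concluding remarks and scope for future work}\label{sec:discussion}

Under Assumption 1, a parametric model for the counts can be replaced by three periods of observation, or by two if the sparsity is known. Further periods do not improve the exponent of the minimax excess risk.

The main restriction is (A1). It excludes time trends, and it excludes persistent differences between units of the same group. In particular, it excludes the version of \eqref{eq:gamma} in which a single rate $\theta_i$ is shared by all periods. In that version, splitting a Poisson total adds no information.

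Several questions remain. We have not tried to optimize the logarithmic factor or the dependence of the constants on $K$. We have no efficient algorithm for \eqref{eq:V}, and we make no claim about its behavior at practical sample sizes. Finally, our rules are not posterior rules, and it is open whether a hierarchical prior can attain the rates in Table~\ref{tab:rates}.

\section{Proofs}\label{sec:proofs}

\subsection{Two lemmas}

We use two standard facts. First, a tail function evaluated at an observation from its own law is stochastically at least as large as a uniform variable on $(0,1)$. Second, suppose that two finite measures on $\N$ satisfy $\mu'[x,\infty)\le a\mu[x,\infty)+\eta$ for all $x$. Integrating over level sets gives
\begin{equation}\label{eq:dom}
\int\phi\,d\mu'\le a\int\phi\,d\mu+\eta\qquad\text{for every nondecreasing }\phi:\N\to[0,1].
\end{equation}
For product measures we apply \eqref{eq:dom} one coordinate at a time.

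\begin{lem}\label{lem:order}
Let $Q\in\cP$.
\begin{enumerate}
\item[(a)] $F\le M\le G$, and $F/G$ is nonincreasing on $\{G>0\}$.
\item[(b)] If $w'$ is obtained from $w$ by replacing a zero coordinate by $x$, then $M(x)Q(w)\le Q(w')$.
\item[(c)] $(1-p)P_0^K\le pP_1^K$ as measures on $A_Q$. In particular, $(1-p)\prod_jF(w_j)\le p\prod_jG(w_j)$ for $w\in A_Q$.
\end{enumerate}
\end{lem}

\begin{proof}
Where it is defined, $G(x)/(F(x)+G(x))$ is the average of $\ell$ over $[x,\infty)$ under $P_0+P_1$. It is nondecreasing in $x$ and equals $1/2$ at zero. This proves (a). For (b), expansion gives
\[
Q(w')-M(x)Q(w)=p(1-p)\{G(x)-F(x)\}\Big\{\prod_jG(w_j)-\prod_jF(w_j)\Big\}\ge0.
\]
Part (c) follows from \eqref{eq:oracle} and the fact that $A_Q$ is increasing.
\end{proof}

\begin{lem}\label{lem:psi}
Let $h,h'\ge0$.
\begin{enumerate}
\item[(a)] $|\psi(h')-\psi(h)|\le C|\sqrt{h'}-\sqrt h|/\log(e+h)$.
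\item[(b)] Suppose that $|\psi(h')-\psi(h)|\le\lambda$, where $\lambda\ge1$. Then $h'\le4h+C\lambda^3$. If also $q=\lambda\log(e+2\sqrt h)/\sqrt h\le1$, then $|h'-h|\le3qh$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $v=\sqrt h$ and $\Psi(v)=\psi(v^2)$. The function $\Psi$ is concave, with $\Psi(0)=0$ and $0<\Psi'\le1$. A chord with an endpoint at $v>0$ therefore has slope at most $\Psi(v)/v$. For $v\ge1$, splitting the integral at $\sqrt v$ shows that $\Psi(v)/v\le C/\log(e+v^2)$. For $v<1$ we use $\Psi'\le1$. This proves (a).

On $[0,2v]$ we have $\Psi'\ge1/\log(e+2v)$. If $q\le1$, moving from $v$ by $qv$ in either direction thus changes $\Psi$ by at least $\lambda$. Hence $|\sqrt{h'}-v|\le qv$, which gives $|h'-h|\le3qh$ and $h'\le4h$. For a suitable $C$, the condition $q\le1$ holds for all $h\ge h_\lambda=C\lambda^3$. If $h<h_\lambda$, then $\psi(h')\le\psi(h_\lambda)+\lambda\le\psi(4h_\lambda)$, so $h'\le4h_\lambda$.
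\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
\emph{The numerators.} Condition on the pilot sample. The orthants with corners in $\mathcal W_l$ form at most $K(K+1)^{K-1}$ chains under inclusion. Fix one chain.

For a binomial variable $B$ with mean $\mu$, Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
\[
\Prob(|\sqrt B-\sqrt\mu|>u)\le2e^{-u^2}.
\]
For $k\in\N$, consider the members of the chain with $mQ(w)\in[k,k+1)$, if there are any. Each lies between their intersection and their union, and these two sets have expected counts in $[k,k+1]$. All these members therefore satisfy
\[
|\sqrt{H(w)}-\sqrt{mQ(w)}|\le1+S_k,\qquad\text{where }\Prob(S_k>u)\le4e^{-u^2}.
\]
By Lemma~\ref{lem:psi}(a), the contribution of the chain to $\Delta_l(Q)$ is at most $C\{1+\sup_kS_k/\log(e+k)\}$. For $u\ge1$,
\[
\Prob\Big(\sup_k\frac{S_k}{\log(e+k)}>u\Big)\le4\sum_ke^{-u^2\log^2(e+k)}\le Ce^{-u^2}.
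\]
It follows that $\E[e^{\Delta_l(Q)}\mid X_1,\dots,X_m]\le C$ for every $l$.

\emph{The weights.} We claim that
\begin{equation}\label{eq:small}
\Prob\{Q(X_1^-)\le v\}\le2(K-1)!\,v\qquad(v>0).
\end{equation}
For $u\in[0,1]^K$, let $\chi(u)$ be the product of the coordinates after the smallest has been replaced by the largest. This is a nondecreasing function of $u$. We have
\[
Q(y^-)=p\,\chi(G(y_1),\dots,G(y_K))+(1-p)\,\chi(F(y_1),\dots,F(y_K)).
\]
Let $u$ be uniform on $[0,1]^K$. Condition on the group of $X_1$ and keep only the corresponding term. The probability in \eqref{eq:small} is then at most
\[
p\,\Prob\{\chi(u)\le v/p\}+(1-p)\,\Prob\{\chi(u)\le v/(1-p)\},
\]
where the first term is absent if $p=0$.

Let $W=\max_ju_j$, so that $W^K$ is uniform. The other coordinates, divided by $W$, are independent uniform variables, independent of $W$. Order them as $v_1<\dots<v_{K-1}$. Then $\chi(u)=W^Kv_2\cdots v_{K-1}$, and so
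\[
\Prob\{\chi(u)\le a\}\le a(K-1)!\int_{0<v_1<\dots<v_{K-1}<1}\frac{dv_1\cdots dv_{K-1}}{v_2\cdots v_{K-1}}=a(K-1)!.
\]
The integral equals one by successive integration, starting with $v_1$. This proves \eqref{eq:small}.

Given $X_l$, the variable $N_l$ is binomial with parameters $m-1$ and $q=Q(X_l^-)$. Hence
\[
\E[(1+N_l)^{-2}\mid X_l]\le2\,\E\big[\{(N_l+1)(N_l+2)\}^{-1}\mid X_l\big]\le2(mq)^{-2}.
\]
By \eqref{eq:small},
\[
\sum_{l=1}^m\E(1+N_l)^{-2}\le Cm\int_0^\infty\min\{1,2(mv)^{-2}\}\,dv\le C.
\]
The weights depend only on the pilot sample, so the two bounds together prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $t=z_1$, $f=F(t)$, $g=G(t)>0$ and $\xi=f/g$. Define $\wt f=\wt F(t)$ and $\wt g=\wt G(t)$. Since $(t,\dots,t)\in A_Q$ and $p\le1/3$, Lemma~\ref{lem:order}(c) gives $\xi\le2^{-1/K}$. Hence $M(t)\le(1-c)g$.

For $x\le t$ we have $M(x)\ge h_d(z)$, so the hypothesis gives $|\wt M(x)-M(x)|\le\varepsilon M(x)$. Since $\wt f\le\wt M(t)$, a sufficiently small $\varepsilon_0$ ensures that
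\begin{equation}\label{eq:sep}
\max(f,\wt f)\le(1-c)g,\qquad \max(f,\wt f)\le2M(t)\le2(p+\xi)g.
\end{equation}

\medskip
\noindent\emph{The case $d=3$.} Put
\[
a_1=p\prod_{j=2}^{K-2}G(z_j),\qquad a_0=(1-p)\prod_{j=2}^{K-2}F(z_j).
\]
For $x\le t$ and $k=0,1,2$, let
\[
\mu_k(x)=a_1g^kG(x)+a_0f^kF(x).
\]
This is $Q(w)$ for the corner $w$ consisting of $z_2,\dots,z_{K-2}$, the value $x$, $k$ copies of $t$ and $2-k$ zeros. It is at least $a_1g^3=h_3(z)$, so the hypothesis applies to it.

The polynomial $(u-f)(u-\wt f)$ removes the null component of both models:
\begin{align*}
Z(x)&:=\mu_2(x)-(f+\wt f)\mu_1(x)+f\wt f\mu_0(x)=a_1(g-f)(g-\wt f)G(x),\\
\wt Z(x)&:=\wt\mu_2(x)-(f+\wt f)\wt\mu_1(x)+f\wt f\wt\mu_0(x)=\wt a_1(\wt g-f)(\wt g-\wt f)\wt G(x).
\end{align*}
By \eqref{eq:sep} and Lemma~\ref{lem:order}(b),
\begin{equation}\label{eq:Z}
Z(x)\ge c\,a_1g^2G(x),\qquad|\wt Z(x)-Z(x)|\le C\varepsilon\mu_2(x).
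\end{equation}

If $z_K\le x\le t$, then $(t,t,z_2,\dots,z_{K-2},x)\ge z$. Lemma~\ref{lem:order}(c) gives $\mu_2(x)\le2a_1g^2G(x)$, and so $\wt Z(x)=(1+O(\varepsilon))Z(x)$. In particular $\wt Z(t)>0$, and hence $\wt g>0$. Dividing by the values at $t$, we obtain
\begin{equation}\label{eq:ratio}
\wt G(x)/\wt g=(1+O(\varepsilon))\,G(x)/g\qquad(z_K\le x\le t).
\end{equation}

Now put $U=a_0f^2/(a_1g^2)$ and $\rho=g/\wt g$. Since $\mu_2(0)=a_1g^2(1+U)$ and $G(0)=\wt G(0)=1$, the same division at $x=0$ gives $|\rho-1|\le C\varepsilon(1+U)$. Therefore
\begin{equation}\label{eq:rho}
\rho^k\le C(1+U)^k,\qquad|\rho^k-1|\le C\varepsilon(1+U)^k\qquad(1\le k\le K).
\end{equation}

The number $U$ can be large, but it is constrained. Let $\omega=F(z_K)/G(z_K)\in[\xi,1]$. The bound on $\mu_2(z_K)$ above says that $U\omega\le1$. Lemma~\ref{lem:order}(a) gives $pU\le\xi^2\omega^{K-3}$. Together these yield $pU^{K-2}\le\xi^2$ and
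\begin{equation}\label{eq:U}
U\xi\le1,\qquad pU\le1,\qquad pU^{K-1}\le\xi,\qquad pU^K\le1.
\end{equation}

By \eqref{eq:sep}, \eqref{eq:rho} and \eqref{eq:U},
\[
|\rho-1|\max(f,\wt f)/g\le C\varepsilon(1+U)(p+\xi)\le C\varepsilon.
\]
Now compare
\[
\wt Z(t)=\wt a_1\wt g^3(1-\rho f/g)(1-\rho\wt f/g)
\quad\text{with}\quad
Z(t)=a_1g^3(1-f/g)(1-\wt f/g).
\]
The last two factors of $Z(t)$ are bounded away from zero by \eqref{eq:sep}. Thus $\wt a_1\wt g^3=(1+O(\varepsilon))a_1g^3$. Applying \eqref{eq:ratio} at $z_2,\dots,z_{K-2}$ turns this into
\begin{equation}\label{eq:top}
\wt p\,\wt g^K=(1+O(\varepsilon))\,pg^K.
\end{equation}
Equations \eqref{eq:ratio} and \eqref{eq:top} prove the first assertion. They also give
\[
\wt p=(1+O(\varepsilon))\,p\rho^K,\qquad
\wt p\,\wt G(x)=(1+O(\varepsilon))\,pG(x)\rho^{K-1}.
\]
By \eqref{eq:rho} and \eqref{eq:U}, we get $|\wt p-p|\le C\varepsilon p(1+U)^K\le C\varepsilon$ and
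\[
|\wt p\,\wt G(x)-pG(x)|\le C\varepsilon(p+\xi)G(x)\le C\varepsilon M(x).
\]
The last step uses $\xi G(x)\le F(x)$. The assertion on $\wt F$ now follows from the identity $(1-\wt p)\wt F=\wt M-\wt p\,\wt G$ and the bound $1-\wt p\ge2/3$.

\medskip
\noindent\emph{The case $d=2$ with $\wt p=p$.} Put $D=G-F$ and
\[
J=\{2\le j\le K-1:F(z_j)\le G(z_j)/2\},\qquad k=|J|+2.
\]
For $z_K\le x\le t$, let $w_1,\dots,w_k$ be $t$, $x$ and the $z_j$ with $j\in J$. Complete $w$ by zeros. Conditioning on $\nu_1$ gives
\[
Z(x):=\E\prod_{l=1}^k\big(\mathbf 1\{Y_{1l}\ge w_l\}-M(w_l)\big)
=\kappa\,D(t)D(x)\prod_{j\in J}D(z_j),
\]
where $\kappa=\E(\nu_1-p)^k\ge p(1-p)^k/2$. The analogous quantity $\wt Z(x)$ has the same $\kappa$.

Expand the product. Each term is, up to sign, a product of orthant probabilities to which the hypothesis applies. By Lemma~\ref{lem:order}(b), each term is at most $Q(w)$ in absolute value. Hence $|\wt Z(x)-Z(x)|\le C\varepsilon Q(w)$.

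The point $(z_1,\dots,z_{K-1},x)$ belongs to $A_Q$. Each of its coordinates that is omitted from $w$ satisfies $G(z_j)<2F(z_j)$. Lemma~\ref{lem:order}(c) therefore gives $Q(w)\le Cp\prod_lG(w_l)$. Moreover, $D(t)\ge cg$, and $D(z_j)\ge G(z_j)/2$ for $j\in J$. It follows that
\begin{equation}\label{eq:Z2}
|\wt Z(x)-Z(x)|\le C\varepsilon Z(t)G(x)/g.
\end{equation}
In particular, $\wt Z(x)=(1+O(\varepsilon))Z(x)$ at $x=t$ and at $x=z_j$ for $j\in J$. In both models,
\[
D(t)^k=\frac{Z(t)}{\kappa}\prod_{j\in J}\frac{Z(t)}{Z(z_j)},\qquad D(x)=D(t)\frac{Z(x)}{Z(t)}.
\]
Since $\wt D\ge0$, the first identity gives $\wt D(t)=(1+O(\varepsilon))D(t)$. The second identity and \eqref{eq:Z2} then give $\wt D(x)=D(x)+O(\varepsilon G(x))$. The assertions follow from $G=M+(1-p)D$ and $F=M-pD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Put $\phi=r\mathbf 1_A$, which is nondecreasing. If all coordinates but the $j$th are fixed at $y_{-j}$, the section of $A$ is either empty or a half-line $[x_0,\infty)$ with $(x_0,y_{-j})\in A$. In the second case, every measure $\mu$ satisfies
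\begin{equation}\label{eq:section}
r(x_0,y_{-j})\,\mu[x_0,\infty)\le\int\phi(x,y_{-j})\,\mu(dx).
\end{equation}

\emph{True rejections.} Let $\sigma=p^{1/K}P_1$. Let $\sigma'$ be the measure on $\N$ with tail function $\min(p^{1/K}G,\wt p^{\,1/K}\wt G)$. By \eqref{eq:dom}, $\wt p\wt P_1^K(A)\ge(\sigma')^K(A)$. Also,
\[
\sigma^K(A)-(\sigma')^K(A)=\sum_{j=1}^K\big((\sigma')^{j-1}\otimes(\sigma-\sigma')\otimes\sigma^{K-j}\big)(A).
\]
By \eqref{eq:local} and \eqref{eq:section}, the $j$th term is at most $C_0\int\phi\,d((\sigma')^{j-1}\otimes\sigma^{K-j+1})$. This is at most $C_0I$ by \eqref{eq:dom}, which proves the first bound.

\emph{False rejections.} Let $P_*=(1-p)P_0+pP_1$, whose tail function is $M$. The same telescoping gives
\begin{align*}
\wt P_0^K(A)-P_0^K(A)
&\le\sum_{j=1}^K\Big\{C_0\int\phi\,d\big(\wt P_0^{j-1}\otimes P_*\otimes P_0^{K-j}\big)+\eta\Big\}\\
&\le C\int\phi\,dP_*^K+C\eta.
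\end{align*}
The second step uses \eqref{eq:dom} with $\wt F\le4M+\eta$ and $F\le M$.

In the expansion of $P_*^K$, the terms with at least one factor $P_1$ have total weight at most $Kp$. Each of them is stochastically dominated by $P_1^K$. By Lemma~\ref{lem:order}(c),
\[
\int\phi\,dP_*^K\le(1-p)\int\phi\,dP_0^K+Kp\int\phi\,dP_1^K\le(K+1)I.
\]
Finally, $(p-\wt p)P_0^K(A)\le C_0\int\phi\,dP_0^K\le CI$. The second bound follows because its left side equals
\[
(1-\wt p)\{\wt P_0^K(A)-P_0^K(A)\}+(p-\wt p)P_0^K(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $d=3$ in part (a) and $d=2$ in part (b). Put
\[
b=1-1/d,\qquad s=mp,\qquad L=\log(e+s),\qquad A=A_Q.
\]
Let $N_*$ be the number of pilot units in $A$. By Lemma~\ref{lem:order}(c), $\E N_*\le2s$.

\medskip
\emph{Step 1: the pilot sample covers the relevant scales.} For $k\in\N$, put
\[
\tau_k=\max\{x:G(x)>2^{-k-1}\},\qquad I_k=[\tau_k,\tau_{k+1}].
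\]
Then $P_1(I_k)=G(\tau_k)-G(\tau_{k+1}+1)\ge2^{-k-2}$. If $2^{-k-1}<G(x)\le2^{-k}$, every $x'\in I_k$ satisfies
\begin{equation}\label{eq:round}
x'\ge x,\qquad G(x')\ge G(x)/4.
\end{equation}
Let $\Omega$ be the event that there is a pilot unit in every box
\[
I_{k_1}\times I_{k_1}\times I_{k_2}\times\dots\times I_{k_{K-1}}
\quad\text{with}\quad
s\,2^{-(2k_1+k_2+\dots+k_{K-1})}\ge2\cdot4^KL.
\]
There are at most $CL^{K-1}$ such boxes. Each has expected count at least $2L$, so it is empty with probability at most $e^{-2L}$. Hence
\begin{equation}\label{eq:Omega}
s\,\Prob(\Omega^c)\le C.
\end{equation}

\medskip
\emph{Step 2: comparison with any competing model.} Fix the data and $\wt Q\in\mathcal C$. Put
\[
\lambda_0=1+\log\pen(Q)+4\log(1+N_*),\qquad\lambda=\lambda_0+\log\pen(\wt Q).
\]
We show that
\begin{equation}\label{eq:key}
m\{\Gamma_Q(A)-\Gamma_{\wt Q}(A)\}\le C\big\{\lambda^3+\lambda L^2s^b+s\mathbf 1_{\Omega^c}\big\}.
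\end{equation}
We may assume $p>0$, since otherwise $A$ is empty.

By \eqref{eq:pen} and the triangle inequality,
\begin{equation}\label{eq:close}
|\psi(m\wt Q(w))-\psi(mQ(w))|\le\lambda\qquad\text{if }w\in\mathcal W_l\text{ and }N_l\le N_*.
\end{equation}
Taking $l=0$ and using Lemma~\ref{lem:psi}(b), we get $\wt F\le\wt M\le4M+\eta$, where $\eta=C\lambda^3/m$. Theorem~\ref{thm:transfer} with $r\equiv1$ and $C_0=4$ now proves \eqref{eq:key} on $\Omega^c$.

On $\Omega$, we apply Theorem~\ref{thm:transfer} with
\[
r(y)=\min\big\{1,\ \lambda L/\sqrt{mh_d(y)}\big\},
\]
where $r(y)=1$ if $h_d(y)=0$. To verify \eqref{eq:local}, fix $y\in A$. By symmetry we may assume $y_1\ge\dots\ge y_K$. Let $\varepsilon_1>0$ be a small constant depending on $K$. If $r(y)\ge\varepsilon_1$, then \eqref{eq:local} holds trivially for $C_0\ge4/\varepsilon_1$.

Suppose that $r(y)<\varepsilon_1$. Then $mh_2(y)\ge mh_d(y)\ge L^2/\varepsilon_1^2\ge2\cdot4^KL$. Choose $k_j$ with $2^{-k_j-1}<G(y_j)\le2^{-k_j}$ for $j\le K-1$. The corresponding box contains a pilot unit $X_l$. Set
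\[
z=(X_{l(2)},\dots,X_{l(K)},y_K).
\]
Sorting preserves coordinatewise inequalities. Thus \eqref{eq:round} gives $z_j\ge y_j$ and $G(z_j)\ge G(y_j)/4$ for every $j$. It follows that $z$ is ordered, $z\in A$ and $h_d(z)\ge4^{-K}h_d(y)$. Also $X_l^-\ge z$, so the orthant with corner $X_l^-$ lies in $A$. Hence $N_l\le N_*$, and \eqref{eq:close} holds on $\mathcal W_l$.

The function $v\mapsto\log(e+2v)/v$ is decreasing, and $mh_d(y)\le s$. For $w\in\mathcal W_l$ with $Q(w)\ge h_d(z)$, we therefore have
\[
\frac{\lambda\log(e+2\sqrt{mQ(w)})}{\sqrt{mQ(w)}}\le\frac{C\lambda L}{\sqrt{mh_d(y)}}=Cr(y).
\]
For small $\varepsilon_1$, Lemma~\ref{lem:psi}(b) shows that the hypothesis of Theorem~\ref{thm:local} holds with $\varepsilon=Cr(y)\le\varepsilon_0$. Every $y_j$ lies in $[z_K,z_1]$, so \eqref{eq:local} follows.

It remains to bound $mI=s\int r\,dP_1^K$. The function $r$ is a nonincreasing function of $G(y_1),\dots,G(y_K)$. Replacing these by independent uniform variables and summing over their orderings gives
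\[
mI\le K!\,s\int_{[0,1]^K}\min\{1,Bu_1^{-d/2}\}\,du,\qquad
B=\lambda L\,(s\,u_2\cdots u_{K-d+1})^{-1/2}.
\]
If $d=3$, the integral over $u_1$ is at most $3B^{2/3}$, so $mI\le C(\lambda L)^{2/3}s^{2/3}$. If $d=2$, it is at most $B\{1+\log_+(1/B)\}\le2BL$, because $B\ge s^{-1/2}$. Then $mI\le C\lambda L^2s^{1/2}$. This proves \eqref{eq:key}.

\medskip
\emph{Step 3: the selected set.} Since $Q\in\mathcal C$ and $A$ is increasing,
\[
m\Gamma_Q(\widehat A)+\pen(Q)\ge V(\widehat A)\ge V(A)-1.
\]
Put $T=L^2(1+s)^b$, and let $x$ stand for $\pen(\wt Q)$. By \eqref{eq:V} and \eqref{eq:key},
\begin{align*}
m\{\Gamma_Q(A)-\Gamma_Q(\widehat A)\}
\le{}&1+\pen(Q)+C\{\lambda_0^3+\lambda_0T+s\mathbf 1_{\Omega^c}\}\\
&+\sup_{x\ge1}\{C\log^3x+CT\log x-x\}.
\end{align*}
The supremum is at most $CT\log(e+T)\le CTL$. The function $x\mapsto\log^3(e^2+x)$ is concave on $[0,\infty)$. Jensen's inequality, Theorem~\ref{thm:pen} and $\E N_*\le2s$ therefore give $\E\lambda_0^3\le CL^3$. Using also \eqref{eq:Omega}, we obtain
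\begin{equation}\label{eq:unit}
\E\{\Gamma_Q(A)-\Gamma_Q(\widehat A)\}\le C(1+s)^bL^3/m.
\end{equation}
The set $\widehat A$ is independent of $(\nu_i,Y_i)$, so the left side is the excess error probability of the $i$th test. Summing over $i$ and using $n\le4m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
To test $H_{0i}$, set aside $\lfloor n/2\rfloor$ other units and use their first observations as cut points. Partition $\mathbb R$ into these points and the open intervals that remain, and number the cells in increasing order. Replace the observations of the remaining units by their cell numbers, and apply \eqref{eq:rule} to these units.

Given the cut points, the coded model belongs to $\cP$ and has the same $p$, because the averages of $\ell$ over successive cells are nondecreasing. By \eqref{eq:unit}, it suffices to show that coding reduces the optimal gain by at most $C\sqrt{p/n}$ on average.

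Let $\underline\ell(x)$ be the infimum of $\ell$ over the cell containing $x$. Define $\underline A\subset A_Q$ by \eqref{eq:oracle} with $\underline\ell$ in place of $\ell$. This set depends only on cell numbers. Pass from $A_Q$ to $\underline A$ by replacing $\ell$ in one coordinate at a time. At each step, with the other coordinates fixed, the set removed is empty or has the form $\{x:\underline\ell(x)\le a<\ell(x)\}$. Since $\ell$ is nondecreasing, this set lies within one open cell. Let $W$ be the largest $P_1$-probability of an open cell. Then
\[
\Gamma_Q(A_Q)-\Gamma_Q(\underline A)\le pP_1^K(A_Q\setminus\underline A)\le KpW.
\]
Suppose that $B$ of the cut points come from non-null units. These points are independent with law $P_1$, and no open cell contains any of them. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[W\mid B]\le C(1+B)^{-1/2}$. Since $B$ is binomial with parameters $\lfloor n/2\rfloor$ and $p$, we have $p\,\E W\le C\sqrt{p/n}$, as required.
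\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method; see \cite{tsybakov}. For $0\le u\le5/8$, let $\pi_u$ put mass $1-u$ at zero and distribute mass $u$ according to $Poi(1)$ conditioned to be positive. Since $5/8<1-e^{-1}$, this is a mixture of a point mass at zero and $Poi(1)$. The pair $(\pi_f,\pi_g)$ satisfies (A2) when $f\le g$. In all such models, the pattern of zero and positive counts is sufficient.

Let $Q$ and $Q'$ be two such models, and let $B\subset\N^K$ be the set of vectors with one given pattern. Suppose that
\begin{equation}\label{eq:two}
\Gamma_Q(B)\ge\gamma,\qquad\Gamma_{Q'}(B)\le-\gamma,
\end{equation}
and that the two laws of $n-1$ observed vectors are within total variation distance $1/2$.

For $y\in B$, we have $\Gamma_Q(\{y\})=\Gamma_Q(B)q(y)$ and $\Gamma_{Q'}(\{y\})=\Gamma_{Q'}(B)q(y)$, with the same probability function $q$. When $Y_i=y$, a decision that disagrees with the sign of the gain adds its absolute value to the excess risk. The other observations $Y_{-i}$ are independent of unit $i$. Hence every rule satisfies
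\begin{align}
\cE_Q(\varphi)+\cE_{Q'}(\varphi)
&\ge\gamma\sum_{i=1}^n\sum_{y\in B}q(y)\big[\Prob_Q\{\varphi_i(y,Y_{-i})=0\}+\Prob_{Q'}\{\varphi_i(y,Y_{-i})=1\}\big]\notag\\
&\ge n\gamma/2.\label{eq:lecam}
\end{align}

\emph{Part (a).} Let $K\ge2$ and $0<g\le1/(4K)$. Take $Q=(p,\pi_0,\pi_g)$ and $Q'=(p',\pi_{f'},\pi_{4g})$, where
\[
p'=\frac{p(1-p)}{16-7p}\in\Big[\frac p{21},\frac p{16}\Big],\qquad f'=\frac{3pg}{4-p}\le g.
\]
Let $\Theta$ be the probability of a positive count given the group. Direct calculation gives $\E\Theta=pg$ and $\E\Theta^2=pg^2$ under both models. For $k\ge3$, both values of $\E\Theta^k$ lie in $[0,4pg^3]$.

A pattern with $j$ positive entries has probability $\E\,\Theta^j(1-\Theta)^{K-j}$. The two laws of $Y_i$ therefore coincide if $K=2$. If $K\ge3$, they are within total variation distance $2\cdot4^Kpg^3$. Choose $g=1/8$ if $K=2$, and $g=2^{-K-1}(np)^{-1/3}$ if $K\ge3$. In both cases the distance for $n-1$ units is at most $1/2$.

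Let $B=\{y_1>0,\ y_2=\dots=y_K=0\}$. We have $(1-f')^{K-1}\ge(1-g)^{K-1}\ge3/4$ and $4p'g\le pg/4$. Also $(1-p')f'=pg-4p'g\ge3pg/4$. Thus
\[
\Gamma_Q(B)\ge\tfrac34pg,\qquad\Gamma_{Q'}(B)\le\tfrac14pg-\tfrac9{16}pg\le-\tfrac14pg.
\]
Now \eqref{eq:lecam} with $\gamma=pg/4$ proves both assertions.

\emph{Part (b), $K\ge2$.} Put
\[
a=\frac1{4K\sqrt{np}},\qquad g_\pm=\frac{1\pm a}2,\qquad f=\frac12\Big(\frac p{1-p}\Big)^{1/K}.
\]
Then $f\le g_-\le g_+\le5/8$. Take $Q=(p,\pi_f,\pi_{g_+})$ and $Q'=(p,\pi_f,\pi_{g_-})$. Even if the groups are revealed, the Kullback--Leibler divergence for $n$ units is only
\[
npK\,a\log\frac{1+a}{1-a}\le4npKa^2\le\frac12.
\]
Pinsker's inequality gives the required bound on total variation. For $B=\{y_j>0\text{ for all }j\}$, the two gains are $p2^{-K}\{(1\pm a)^K-1\}$. So \eqref{eq:two} holds with $\gamma=2^{-K}pa$, and \eqref{eq:lecam} gives the bound $c\sqrt{np}$.

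\emph{Part (b), $K=1$.} The models $(p,\pi_0,\pi_{1/2})$ and $(p,\pi_{p/2},\pi_{p/2})$ give the same law to the data. The gains of $B=\{y>0\}$ are $p/2$ and $(2p-1)p/2\le-p/6$. Apply \eqref{eq:lecam} with $\gamma=p/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abos}]
The two limits follow from Theorem~\ref{thm:upper}, whose bounds are $o(np)$.

For the converse, take any sequence $p\to0$ with $np\to\infty$. In each model used to prove Theorem~\ref{thm:lower}, the proportion of non-nulls lies in $[p/21,p]$. The Oracle accepts the zero vector, which has probability at least $(3/8)^K$ under the alternative. Hence $c\,np\le R_Q^{\rm BO}\le np$, so sequences of these models satisfy the conditions of the corollary. In the two cases stated, for each $n$ one of the models gives the rule an excess risk of at least $c\,np$. Along the resulting sequence, the risk ratio is at least $1+c$.
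\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abraham} K. Abraham, I. Castillo and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
\bibitem{arias} E. Arias-Castro and S. Chen (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.
\bibitem{banerjee} S. Banerjee, I. Castillo and F. Villers (2026). Multiple testing with the horseshoe. arXiv:2606.30375.
\bibitem{blischke} W. R. Blischke (1962). Moment estimators for the parameters of a mixture of two binomial distributions. \emph{Ann. Math. Statist.} 33.
\bibitem{bogdan} M. Bogdan, A. Chakrabarti, F. Frommlet and J. K. Ghosh (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39.
\bibitem{bonhomme} S. Bonhomme, K. Jochmans and J.-M. Robin (2016). Non-parametric estimation of finite mixtures from repeated measurements. \emph{J. R. Stat. Soc. B} 78.
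\bibitem{chao} A. Chao (1984). Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.} 11.
\bibitem{dattadunson} J. Datta and D. B. Dunson (2016). Bayesian inference on quasi-sparse count data. \emph{Biometrika} 103.
\bibitem{dattaghosh} J. Datta and J. K. Ghosh (2013). Asymptotic properties of Bayes risk for the horseshoe prior. \emph{Bayesian Anal.} 8.
\bibitem{gassiat} \'E. Gassiat, I. Kaddouri and Z. Naulet. Clustering risk in non-parametric hidden Markov and i.i.d. models. arXiv:2309.12238.
\bibitem{ghosh26} P. Ghosh and A. Chakrabarti (2026). Asymptotic Bayes optimality under sparsity of the Gavrilov--Benjamini--Sarkar step-down testing procedure. arXiv:2607.03719.
\bibitem{ghosh16} P. Ghosh, X. Tang, M. Ghosh and A. Chakrabarti (2016). Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. \emph{Bayesian Anal.} 11.
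\bibitem{hall} P. Hall and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31.
\bibitem{hamura} Y. Hamura, K. Irie and S. Sugasawa (2022). On global-local shrinkage priors for count data. \emph{Bayesian Anal.} 17.
\bibitem{hettmansperger} T. P. Hettmansperger and H. Thomas (2000). Almost nonparametric inference for repeated measures in mixture models. \emph{J. R. Stat. Soc. B} 62.
\bibitem{karlin} S. Karlin (1968). \emph{Total Positivity}. Stanford University Press.
\bibitem{morris} C. N. Morris (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10.
\bibitem{neuvial} P. Neuvial and E. Roquain (2012). On false discovery rate thresholding for classification under sparsity. \emph{Ann. Statist.} 40.
\bibitem{paul} S. Paul and A. Chakrabarti. Asymptotic Bayes optimality for sparse count data. arXiv:2401.05693.
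\bibitem{ritchie} A. Ritchie, R. A. Vandermeulen and C. Scott (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.
\bibitem{roquain} E. Roquain and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50.
\bibitem{tsybakov} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. \emph{Adv. Neural Inf. Process. Syst.} 34.
\bibitem{zhao} S. D. Zhao and Y. T. Nguyen. Nonparametric false discovery rate control for identifying simultaneous signals. arXiv:1512.04499.
\end{thebibliography}

\end{document}
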